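\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\wU}{\widehat U}

\title{An elimination-free spectral analysis of the stage-parallel\\ Radau IIA preconditioner for symmetric positive definite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dravins, Serra-Capizzano and Neytcheva described the spectrum of the Radau IIA stage equations under a lower-triangular, stage-parallel preconditioner, for symmetric positive definite mass and stiffness matrices of order $n$. We give a shorter proof of their localization and distribution theorems. After the known reduction to matrices of order $q$, the number of stages, the nontrivial eigenvalues are the roots of a polynomial of degree $q-1$. Its leading coefficient and two of its values can be written down at once, and for $q=2,3$ they determine it. Together with Rolle's theorem, one of these values shows that the eigenvalue $1$ has multiplicity exactly $n$ for every $q\ge2$. For $q=3$ we prove that the optimal radius of a disk about $1$ containing the spectrum lies between $0.205$ and $0.206$. We also correct one assertion of the original three stage theorem: for very stiff modes the two nontrivial eigenvalues are real and distinct. No numerical bound on the radius is proved for $q\ge4$.
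\end{abstract}

\section{Introduction}

Fully implicit Runge--Kutta (IRK) methods combine high order with strong stability, at the price of a coupled system for all the stages in each time step. Consider the linear problem
\[
M\bm u'(t)+K\bm u(t)=\bm f(t),
\]
where, throughout the paper, $M,K\in\R^{n\times n}$ are symmetric positive definite. For the Radau IIA method with $q\ge2$ stages, Butcher matrix $A_q$ and time step $\tau>0$, the stage equations can be written with the matrix
\begin{equation}\label{eq:A}
\cA=A_q^{-1}\otimes M+\tau I_q\otimes K .
\end{equation}
Axelsson and Neytcheva \cite{AN} proposed to factor $A_q^{-1}=L_qU_q$, with $L_q$ lower triangular and $U_q$ unit upper triangular, and to precondition $\cA$ by
\begin{equation}\label{eq:P}
\cP=L_q\otimes M+\tau I_q\otimes K .
\end{equation}
A first spectral bound for $q=2$ is given in \cite{ADN}, and a parallel implementation in \cite{MDKN}.

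The subject of this note is the analysis of $\cP^{-1}\cA$ by Dravins, Serra-Capizzano and Neytcheva \cite{DSN}. They obtain the eigenvalues and eigenvectors for $q=2$ and $q=3$ by eliminating the stages one after another (their Theorems 2 and 3). They sketch the elimination for larger $q$, and deduce the asymptotic distribution of the eigenvalues (their Theorems 4 and 5). For $q=3$ the radius of the spectrum about $1$ is computed numerically.

The closest alternative is the approach of Gander and Outrata \cite{GO2,GOs}, who diagonalize the spatial operator and so split such preconditioned matrices into blocks of order $q$; see also \cite{O,OR}. Small matrices of this kind occur earlier in the study of triangular iterations \cite{HS}. We start from this splitting. By itself it does not say whether $1$ is a simple eigenvalue of each block, or where the other eigenvalues lie.

The simplification is that these questions require neither elimination nor the entries of the blocks. The relevant polynomial has as its leading coefficient a triangular determinant. Its value at $0$ is another triangular determinant, and its value at $-1$ is, up to sign, the denominator of the stability function. These three data determine a polynomial of degree at most two. The value at $0$ also settles the multiplicity of the eigenvalue $1$ for all $q$, and the distribution results need only the continuity of the roots.

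We prove Theorems 2--5 of \cite{DSN} with two necessary corrections: a misprinted eigenvector for $q=2$ (Remark~\ref{rem:two}), and the description of the stiff limit for $q=3$, which is false as stated (Remark~\ref{rem:three}). Numbering and corrections refer to the arXiv version of February 2023; we have not compared them with the journal version. Outside its theorems, \cite{DSN} also reports from the numerical coefficients that the radius is below $1$ for $4\le q\le10$. That observation is neither used nor proved here.

Section~\ref{sec:prec} constructs the triangular factors and Section~\ref{sec:tools} recalls the notion of spectral distribution. Localization is treated in Section~\ref{sec:loc} and distribution in Section~\ref{sec:dist}. Section~\ref{sec:num} gives a numerical illustration and Section~\ref{sec:end} concludes.

\section{The Radau IIA matrix and the preconditioner}\label{sec:prec}

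We recall the definition of the method \cite[Section IV.5]{HW}. The Radau quadrature on $[0,1]$ has nodes $0<c_1<\dots<c_q=1$ and weights $b_i>0$, and is exact for polynomials of degree at most $2q-2$. The matrix $A_q$ is the collocation matrix on these nodes. This means that
\begin{equation}\label{eq:coll}
A_q^{-1}\,\bigl(p(c_i)\bigr)_{i=1}^q=\bigl(p'(c_i)\bigr)_{i=1}^q
\qquad\text{whenever }\deg p\le q,\quad p(0)=0 .
\end{equation}
The vector $(p(c_i))_i$ in \eqref{eq:coll} can be prescribed arbitrarily.

\subsection*{The triangular factors}

Write $R_q=L_q^{-1}=(\ell_{kj})$, $U_q=(u_{kj})$ and $\wU_q=U_q-I_q$. The next lemma contains all that we need about the factors. For a given small $q$ its sign assertions can also be read from the tableau. The integration by parts in the proof is the classical one that links Radau IIA to the discontinuous Galerkin method. A related existence result, for the triangular factorization of $A_q$ itself, is due to Hoffmann and de Swart \cite{HdS}.

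\begin{lemma}\label{lem:LU}
For every $q\ge2$ the factorization $A_q^{-1}=L_qU_q$ exists. The last row of $R_q$ is $(b_1,\dots,b_q)$, all $\ell_{kk}$ are positive, and all $u_{k,k+1}$ are positive.
\end{lemma}

\begin{proof}
For a polynomial $\psi$ of degree less than $q$, let $[\psi]$ be the row vector $(b_j\psi(c_j))_j$. For $p$ as in \eqref{eq:coll}, the quadrature is exact on both sides of $\int_0^1\psi p'=\psi(1)p(1)-\int_0^1\psi'p$. Hence
\begin{equation}\label{eq:parts}
[\psi]\,A_q^{-1}=\psi(1)\,\bm e_q^T-[\psi'] .
\end{equation}
Put $\psi_q=1$. For $k<q$, choose $\psi_k\ne0$ of degree less than $q$ satisfying the $q-1$ linear conditions
\[
\psi_k'(c_j)=0\quad(j<k),\qquad \psi_k(c_j)=0\quad(j>k).
\]
Since $\psi_k(1)=0$, the derivative $\psi_k'$ is not identically zero. It has $k-1$ prescribed zeros to the left of $c_k$ and, by Rolle's theorem, $q-k-1$ zeros to the right of $c_{k+1}$. Its degree is at most $q-2$, so it has no zero in $[c_k,c_{k+1}]$. Normalize by $b_k\psi_k'(c_k)=-1$. Then $\psi_k'(c_{k+1})<0$ and $\psi_k(c_k)>\psi_k(c_{k+1})=0$.

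The matrix $R_q$ with rows $[\psi_1],\dots,[\psi_q]$ is therefore lower triangular with positive diagonal. By \eqref{eq:parts}, $U_q=R_qA_q^{-1}$ has rows $-[\psi_1'],\dots,-[\psi_{q-1}'],\bm e_q^T$. It is unit upper triangular, and $u_{k,k+1}=-b_{k+1}\psi_k'(c_{k+1})>0$.
\end{proof}

The factorization is unique. The proof gives the following formulas, in which the scaling of $\psi_k$ is irrelevant:
\begin{equation}\label{eq:entries}
\ell_{kk}=-\frac{\psi_k(c_k)}{\psi_k'(c_k)},\qquad
u_{kj}=\frac{b_j\psi_k'(c_j)}{b_k\psi_k'(c_k)}\qquad(k<q).
\end{equation}

\section{Spectral tools}\label{sec:tools}

We use the standard fact that the roots of a monic polynomial, counted with multiplicity, depend continuously on its coefficients. We also need the notion of eigenvalue distribution, with test functions on $\C$ because our spectra need not be real.

\begin{definition}\label{def:dist}
Let $D\subset\R^d$ have Lebesgue measure $0<|D|<\infty$, and let $\bm t:D\to\C^{r\times r}$ be measurable. For matrices $X_n$ of order $d_n\to\infty$, we write $\{X_n\}\sim_\lambda\bm t$ if
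\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_j(X_n))
=\frac1{|D|}\int_D\frac1r\sum_{k=1}^rF(\lambda_k(\bm t(\theta)))\,d\theta
\qquad\text{for all }F\in C_c(\C).
\]
A scalar symbol may take the value $+\infty$, with the convention $F(+\infty)=0$.
\end{definition}

When the spectra and the symbol are real, this is equivalent to testing with $F\in C_c(\R)$. The relation $\{X_n\}\sim_\lambda I_r$ says that the sequence is clustered at $1$: the fraction of eigenvalues outside any fixed neighbourhood of $1$ tends to zero.

The model problem of \cite{DSN} has two-level Toeplitz matrices $M=T_{\bm n}(g_1)$ and $h^2K=T_{\bm n}(g_2)$. Here $h$ is the mesh size, $g_1$ is a strictly positive trigonometric polynomial, and $g_2=4-2\cos\theta_1-2\cos\theta_2$. For real continuous generating functions with $g_1>0$, it is known \cite{GS} that $\{T_{\bm n}(g_1)^{-1}T_{\bm n}(g_2)\}\sim_\lambda g_2/g_1$ on $[-\pi,\pi]^2$. Thus, in this model,
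\begin{equation}\label{eq:model}
\{h^2M^{-1}K\}\sim_\lambda g\qquad\text{with}\qquad 0<g<\infty\ \text{ a.e.}
\end{equation}
The Toeplitz structure plays no other role, and \eqref{eq:model} is needed only in Theorem~\ref{th:cluster}.

\section{Spectral analysis: localization of the eigenvalues}\label{sec:loc}

The matrix $Z_\tau=\tau M^{-1}K$ has a basis of eigenvectors, with eigenvalues $\mu_1,\dots,\mu_n>0$. If $Z_\tau\bm v=\mu\bm v$ and $\bm x\in\C^q$, then
\[
\cA(\bm x\otimes\bm v)=(L_qU_q+\mu I_q)\bm x\otimes M\bm v,\qquad
\cP(\bm x\otimes\bm v)=(L_q+\mu I_q)\bm x\otimes M\bm v .
\]
Since $L_q$ has positive diagonal, $\cP$ is invertible and
\begin{equation}\label{eq:G}
\cP^{-1}\cA(\bm x\otimes\bm v)=\bigl(I_q+G(\mu)\bigr)\bm x\otimes\bm v,
\qquad G(\mu)=(I_q+\mu R_q)^{-1}\wU_q .
\end{equation}
So $\cP^{-1}\cA$ is similar to the direct sum of the blocks $I_q+G(\mu_i)$, and its eigenspaces are spanned by products $\bm x\otimes\bm v$ of eigenvectors. This is the splitting used in \cite{GO2,GOs}.

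The first column of $\wU_q$ is zero, so $\lambda$ can be factored out of the first column of $\lambda(I_q+\mu R_q)-\wU_q$. We may thus define a real polynomial $\varphi$ by
\begin{equation}\label{eq:phi}
\lambda\,\varphi(\lambda,\mu)=\det\bigl(\lambda(I_q+\mu R_q)-\wU_q\bigr)
=\Delta(\mu)\det\bigl(\lambda I_q-G(\mu)\bigr),
\end{equation}
where $\Delta(\mu)=\prod_{k=1}^q(1+\ell_{kk}\mu)$.

\begin{lemma}\label{lem:three}
For $\mu\ge0$, the polynomial $\varphi(\cdot,\mu)$ has degree $q-1$ and leading coefficient $\Delta(\mu)$. Moreover
\[
\varphi(0,\mu)=\kappa\mu,\qquad \varphi(-1,\mu)=(-1)^{q-1}\det(I_q+\mu A_q),
\]
where $\kappa=b_1u_{12}u_{23}\cdots u_{q-1,q}>0$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:phi}. The number $\varphi(0,\mu)$ is the determinant of $-\wU_q$ with its first column replaced by that of $I_q+\mu R_q$. The last row of this matrix is $(\mu b_1,0,\dots,0)$, and the complementary minor is triangular with diagonal entries $-u_{k,k+1}$. Expanding gives $\kappa\mu$. At $\lambda=-1$, the matrix in \eqref{eq:phi} is $-(U_q+\mu R_q)=-U_q(I_q+\mu A_q)$, and $\det U_q=1$.
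\end{proof}

Let $\lambda_1(\mu),\dots,\lambda_{q-1}(\mu)$ be the roots of $\varphi(\cdot,\mu)$. Two consequences hold for every $q\ge2$.
\begin{itemize}
\item[(a)] For $\mu>0$ no root is zero, since $\kappa\mu\neq0$. So $0$ is a simple eigenvalue of $G(\mu)$, with eigenvector $\bm e_1$. Hence the eigenvalue $1$ of $\cP^{-1}\cA$ has algebraic and geometric multiplicity $n$, with eigenspace $\bm e_1\otimes\C^n$. The other eigenvalues are the numbers $1+\lambda_j(\mu_i)$.
\item[(b)] The matrix $G(0)=\wU_q$ is nilpotent, and $G(\mu)\to0$ as $\mu\to+\infty$. Hence the roots extend continuously to $[0,+\infty]$ and vanish at both ends.
\end{itemize}
By (b), the maximum
\[
r_q^*=\max_{\mu>0}\,\max_j|\lambda_j(\mu)|
\]
exists. Every $\mu>0$ is an eigenvalue of $Z_\tau$ for a suitable $\tau$. Therefore $r_q^*$ is the smallest radius of a closed disk about $1$ that contains the spectrum of $\cP^{-1}\cA$ for all $M$, $K$ and $\tau$.

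\subsection{Two stages}

Here $(c_1,c_2)=(\frac13,1)$, $(b_1,b_2)=(\frac34,\frac14)$, and $\psi_1$ is a multiple of $1-t$. By \eqref{eq:entries}, $\ell_{11}=\frac23$ and $u_{12}=\frac13$, so $\kappa=\frac14$. By Lemma~\ref{lem:three}, the only root of $\varphi$ is
\begin{equation}\label{eq:f}
f(\mu)=-\frac{\mu/4}{(1+2\mu/3)(1+\mu/4)}=-\Bigl(\frac4\mu+\frac{2\mu}3+\frac{11}3\Bigr)^{-1}.
\end{equation}
By the inequality of the arithmetic and geometric means, $4/\mu+2\mu/3$ has range $[4\sqrt6/3,\infty)$, with its minimum at $\mu=\sqrt6$. The last row of $\wU_2\bm x=f(\mu)(I_2+\mu R_2)\bm x$ reads $3\mu x_1+(4+\mu)x_2=0$. With (a), this proves the following.

\begin{theorem}\label{th:two}
Let $M,K$ be symmetric positive definite and $q=2$.
\begin{itemize}
\item The eigenvalue $1$ of $\cP^{-1}\cA$ has algebraic and geometric multiplicity $n$, with eigenspace $\bm e_1\otimes\C^n$.
\item The other eigenvalues are $1+f(\mu_i)$, $i=1,\dots,n$. On $(0,\infty)$ the function $f$ has range $[-r_2^*,0)$, where
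\[
r_2^*=\frac3{11+4\sqrt6}=\frac{3\sqrt6}{11\sqrt6+24}=0.144\ldots,
\]
and $f(\mu)\to0^-$ as $\mu\to0^+$ and as $\mu\to+\infty$.
\item If $\bm v$ is an eigenvector of $Z_\tau$ for $\mu$, then $\bigl(-\frac13(1+4\mu^{-1}),\,1\bigr)^T\otimes\bm v$ is an eigenvector of $\cP^{-1}\cA$ for $1+f(\mu)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:two}
In \cite[Theorem 2]{DSN} the first component is printed as $\frac13(1+\mu^{-1})$. The derivation preceding that theorem agrees with the formula above.
\end{remark}

\subsection{Three stages}

Now $c_{1,2}=(4\mp\sqrt6)/10$, $b_{1,2}=(16\mp\sqrt6)/36$ and $b_3=\frac19$. The denominator of the stability function \cite[Section IV.5]{HW} gives
\[
60\det(I_3+\mu A_3)=\mu^3+9\mu^2+36\mu+60 .
\]
Up to scaling, $\psi_1=(t-c_2)(t-1)$ and $\psi_2=(t-c_1)^2-(1-c_1)^2$. Formula \eqref{eq:entries} yields
\[
\ell_{11}=\frac{4-\sqrt6}5,\qquad \ell_{22}=\frac{3(4+\sqrt6)}{40},\qquad
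\kappa=\frac{b_3(1-c_1)(1-c_2)}{(c_2-c_1)(1+c_2-2c_1)}=\frac{5(3-\sqrt6)}{54},
\]
and also $u_{13}<0$, because $\psi_1'(c_1)<0<\psi_1'(1)$. By Lemma~\ref{lem:three}, the coefficients of the quadratic $\varphi$ are $\Delta$, $\Delta+\kappa\mu-\det(I_3+\mu A_3)$ and $\kappa\mu$. That is,
\begin{equation}\label{eq:quad}
60\,\varphi(\lambda,\mu)=(\mu+9)\bigl(\mu^2+\sigma\mu+\tfrac{20}3\bigr)\lambda^2+\mu(\sigma\mu+\eta)\lambda+\gamma\mu,
\end{equation}
where
\begin{gather*}
\sigma=\frac{44-5\sqrt6}6=5.292091\ldots,\qquad
\gamma=60\kappa=3.058390\ldots,\\
\eta=9\sigma+\gamma-\frac{88}3=21.353883\ldots .
\end{gather*}
All three coefficients in \eqref{eq:quad} are positive for $\mu>0$, so both roots have negative real part.

\paragraph{The radius.}
We use the Schur--Cohn test in degree two. Suppose that a quadratic with positive coefficients is positive at $-\rho<0$ and that the product of its roots is less than $\rho^2$. Then both roots have modulus less than $\rho$. Indeed, nonreal roots have equal moduli, while real roots are negative and lie on the same side of $-\rho$.

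Take $\rho=0.206$. Since $60\Delta(\mu)/\mu>14\mu+54+60/\mu>111$, the product of the roots is less than $\gamma/111<\rho^2$. Furthermore,
\begin{align*}
60\rho^{-2}\varphi(-\rho,\mu)&=\mu^3-(11.397\ldots)\mu^2+(22.706\ldots)\mu+60\\
&>\mu^3-11.41\mu^2+22.6979\mu+59.950105\\
&=(\mu-6.43)^2(\mu+1.45)\ \ge\ 0 .
\end{align*}
Hence $r_3^*<0.206$. On the other hand, $60\,\varphi(-0.205,6)=-0.058\ldots<0$, so for $\mu=6$ there is a real root below $-0.205$.

\paragraph{The two limits.}
As $\mu\to0^+$, the discriminant of \eqref{eq:quad} is $-240\gamma\mu+O(\mu^2)$, which is negative. The quadratic formula gives
\begin{equation}\label{eq:small}
\operatorname{Re}\lambda_{1,2}=-\frac{\eta}{120}\,\mu+O(\mu^2),\qquad
\operatorname{Im}\lambda_{1,2}=\pm\sqrt{\kappa\mu}\,\bigl(1+O(\mu)\bigr).
\end{equation}
As $\mu\to+\infty$, the polynomial $60\mu^{-1}\varphi(z/\mu,\mu)$ tends coefficientwise to $z^2+\sigma z+\gamma$, whose discriminant is positive. So the roots are eventually real and distinct, and
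\begin{equation}\label{eq:large}
\mu\lambda_{1,2}(\mu)\longrightarrow\frac{-\sigma\mp\sqrt{\sigma^2-4\gamma}}2=-4.631\ldots,\ -0.660\ldots .
\end{equation}

\paragraph{The eigenvectors.}
For a root $\lambda$, which is nonzero, the first and last rows of $\wU_3\bm x=\lambda(I_3+\mu R_3)\bm x$ are
\[
u_{12}x_2+u_{13}x_3=\lambda(1+\ell_{11}\mu)x_1,\qquad
b_2\mu x_2+(1+b_3\mu)x_3=-b_1\mu x_1 .
\]
This system for $(x_2,x_3)$ has positive determinant, because $u_{12}>0>u_{13}$. Every eigenvector of $G(\mu)$ for $\lambda$ is therefore a multiple of $(1,\alpha,\beta)^T$, where
\begin{equation}\label{eq:vec}
\alpha=\frac{\lambda(1+\ell_{11}\mu)(1+b_3\mu)+b_1u_{13}\mu}{u_{12}(1+b_3\mu)-b_2u_{13}\mu},\qquad
\beta=-\frac{\mu(b_1+b_2\alpha)}{1+b_3\mu}.
\end{equation}
Together with (a), these facts give the three stage theorem.

\begin{theorem}\label{th:three}
Let $M,K$ be symmetric positive definite and $q=3$.
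\begin{itemize}
\item The eigenvalue $1$ of $\cP^{-1}\cA$ has algebraic and geometric multiplicity $n$, with eigenspace $\bm e_1\otimes\C^n$.
\item The other eigenvalues are $1+\lambda_1(\mu_i)$ and $1+\lambda_2(\mu_i)$, $i=1,\dots,n$, where $\lambda_{1,2}$ are the roots of \eqref{eq:quad}.
\item The spectrum lies in the closed disk of centre $1$ and radius $r_3^*$, and $0.205<r_3^*<0.206$.
\item As $\mu\to0^+$, the roots are complex conjugate and tend to $0$, with negative real part and $\operatorname{Re}\lambda_j=o(|\operatorname{Im}\lambda_j|)$, according to \eqref{eq:small}.
\item As $\mu\to+\infty$, the roots are real and distinct and tend to $0^-$, according to \eqref{eq:large}.
\item If $\bm v$ is an eigenvector of $Z_\tau$ for $\mu$, and $\lambda=\lambda_j(\mu)$, then $(1,\alpha,\beta)^T\otimes\bm v$, with $\alpha,\beta$ as in \eqref{eq:vec}, is an eigenvector of $\cP^{-1}\cA$ for $1+\lambda$.
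\end{itemize}
\end{theorem}

\begin{remark}\label{rem:three}
Theorem 3 of \cite{DSN} asserts that the roots are complex conjugate with $\operatorname{Re}\lambda_j=o(\operatorname{Im}\lambda_j)$ also as $\mu\to+\infty$. By \eqref{eq:large} this is false. As a separate check, $\mu G(\mu)$ tends to $A_3^{-1}-L_3$, whose trace is $-\sigma\ne0$. Thus the roots are $O(1/\mu)$ while their sum is asymptotic to $-\sigma/\mu$. Also, in the notation of \cite{DSN}, the quadratic printed there as (4.7) lacks the term $-\hat u_{1,3}\ell_{3,1}\mu_\tau l_1$. The expression $\alpha=l_2/l_1$ given there comes from the second row of the eigenvector equation, so it agrees with \eqref{eq:vec} whenever $l_1\neq0$.
\end{remark}

\subsection{An arbitrary number of stages}

Statements (a) and (b) were proved for all $q$, so no further computation is needed.

\begin{theorem}\label{th:all}
Let $M,K$ be symmetric positive definite and $q\ge2$. The eigenvalue $1$ of $\cP^{-1}\cA$ has algebraic and geometric multiplicity $n$, with eigenspace $\bm e_1\otimes\C^n$. The other $(q-1)n$ eigenvalues are $1+\lambda_j(\mu_i)$, where $\lambda_1(\mu),\dots,\lambda_{q-1}(\mu)$ are the roots of the real polynomial $\varphi(\cdot,\mu)$ in \eqref{eq:phi}. These roots tend to $0$ as $\mu\to0^+$ and as $\mu\to+\infty$. The spectrum lies in the closed disk of centre $1$ and radius $r_q^*<\infty$, which depends only on $q$.
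\end{theorem}

\section{Spectral analysis: distribution of the eigenvalues}\label{sec:dist}

We now fix $q\ge2$ and let $M$, $K$ and $\tau$ depend on $n\to\infty$, with $M,K$ symmetric positive definite. Since $Z_\tau$ has positive eigenvalues, any real symbol of $\{Z_\tau\}$ is nonnegative almost everywhere. As in (b), we put $\lambda_j(0)=\lambda_j(+\infty)=0$.

\begin{theorem}\label{th:dist}
If $\{Z_\tau\}\sim_\lambda s$ with $s:D\to[0,+\infty]$ measurable, then
\[
\{\cP^{-1}\cA\}\sim_\lambda\bm t_s=\operatorname{diag}\bigl(1,\,1+\lambda_1(s),\dots,1+\lambda_{q-1}(s)\bigr).
\]
\end{theorem}

\begin{proof}
Given $F\in C_c(\C)$, set
\[
\Phi(\mu)=\frac1q\sum_{j=1}^{q-1}\bigl(F(1+\lambda_j(\mu))-F(1)\bigr).
\]
By (b), $\Phi$ is continuous on $[0,+\infty]$ and vanishes at both ends. Extended by zero to $\mu<0$, it is a uniform limit of functions in $C_c(\R)$, so it may be used as a test function for $\{Z_\tau\}$. By (a), the mean of $F$ over the eigenvalues of $\cP^{-1}\cA$ is
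\[
F(1)+\frac1n\sum_{i=1}^n\Phi(\mu_i)\ \longrightarrow\ F(1)+\frac1{|D|}\int_D\Phi(s(\theta))\,d\theta .
\]
The limit is the right-hand side in Definition~\ref{def:dist} for $\bm t_s$.
\end{proof}

\begin{theorem}\label{th:cluster}
Assume \eqref{eq:model}, and let $h\to0$ and $\tau/h^2\to C\in[0,+\infty]$. Then Theorem~\ref{th:dist} applies with $s=Cg$. In particular, if $\tau^{2q-1}\asymp h^2$ then $s=+\infty$, and if $\tau=o(h^2)$ then $s=0$. In both cases $\bm t_s=I_q$, and $\{\cP^{-1}\cA\}$ is clustered at $1$.
\end{theorem}

\begin{proof}
Let $\nu_i$ be the eigenvalues of $h^2M^{-1}K$, so that $\mu_i=(\tau/h^2)\nu_i$, and let $F\in C_c(\R)$. By \eqref{eq:model}, for each $\varepsilon>0$ there is a compact interval $J\subset(0,\infty)$ that contains at least $(1-\varepsilon)n$ of the $\nu_i$ for all large $n$. On $J$, the function $F((\tau/h^2)\nu)$ tends uniformly to $F(C\nu)$. Hence
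\[
\frac1n\sum_{i=1}^n\bigl(F(\mu_i)-F(C\nu_i)\bigr)\to0 .
\]
The function $\nu\mapsto F(C\nu)$ is a test function if $0<C<\infty$, and is constant on $(0,\infty)$ otherwise. In either case $\{Z_\tau\}\sim_\lambda Cg$ follows. Finally, $\tau^{2q-1}\asymp h^2$ gives $\tau/h^2\asymp h^{-2+2/(2q-1)}\to+\infty$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab:roots} lists rounded roots of \eqref{eq:quad}. They are complex for small $\mu$ and real for large $\mu$, and near $\mu=6$ the larger modulus is close to $r_3^*$. The enclosure in Theorem~\ref{th:three} agrees with the value $r_3^*\approx0.206$ computed in \cite{DSN}, where finite element experiments can also be found.

\begin{table}[ht]
\centering
\caption{The two nontrivial eigenvalues of $G(\mu)$ for $q=3$.}\label{tab:roots}
\medskip
\begin{tabular}{c|c}
$\mu$ & $\lambda_1(\mu),\ \lambda_2(\mu)$\\ \hline
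$0.01$ & $-0.0018\pm0.0224\,\mathrm i$\\
$1$ & $-0.1028\pm0.1142\,\mathrm i$\\
$6$ & $-0.2054,\ -0.0800$\\
$100$ & $-0.0415,\ -0.0064$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:end}

For symmetric positive definite $M$ and $K$, the localization and distribution theorems of \cite{DSN}, with the corrections noted above, follow from the splitting \eqref{eq:G} and the three determinants of Lemma~\ref{lem:three}. The construction in Lemma~\ref{lem:LU} makes the structural statements valid for every $q\ge2$, without inspecting the tableaux one by one. Two questions are left open here.
\begin{itemize}
\item For $q\ge4$, the data in Lemma~\ref{lem:three} no longer determine $\varphi$, and we do not know whether $r_q^*<1$ for all $q$.
\item For nonsymmetric $K$, formula \eqref{eq:quad} remains valid as a polynomial identity, but its roots would have to be bounded for complex $\mu$.
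\end{itemize}

\end{document}
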